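\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nospace]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
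\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Critical Smoothing Level for Sparse-Penalized Quantile Regression with Non-Convex Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much smoothing quantile regression needs in order to have a single sparse stationary point under the minimax concave penalty (MCP) or the smoothly clipped absolute deviation (SCAD). The design is Gaussian, and the curvature of the population loss exceeds the concavity of the penalty. For least squares, this condition gives uniqueness. For the check loss it does not. Let $a_1,\dots,a_s\in[0,1)$ be the concavity-to-curvature ratios on the selected variables, with a fixed fraction of them nonzero. We show that the expected number of sparse local minimizers is asymptotic to $\prod_j(1-a_j)^{-1}$. We then show that Huber-type smoothing has the critical width
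\[
\mu_c=\frac{1}{2nf_0}\sum_{j}\frac{a_j}{(1-a_j)^2},
\]
where $n$ is the sample size and $f_0$ is the noise density at the quantile. Above $\mu_c$, the sparse stationary point is unique with probability tending to one as $n$ and $s$ grow. Below $\mu_c$, the expected number of local minimizers is exponential in $s$, and uniqueness fails with probability bounded away from zero.
\end{abstract}

\section{Introduction}

Quantile regression describes a chosen quantile of a response and tolerates heavy-tailed noise. When few of the predictors matter, it is often combined with SCAD \cite{fanli} or MCP \cite{zhang}, which remove small coefficients without shrinking large ones. The objective is then neither smooth nor convex. In practice, the estimator is whichever stationary point an algorithm returns.

Many algorithms look for such a point. They include coordinate descent \cite{peng}, local linear approximation combined with the alternating direction method of multipliers (ADMM) \cite{gu}, and variable smoothing \cite{bohm}. Mirzaeifard, Venkategowda, Gogineni and Werner \cite{siad} proposed a single-loop ADMM, called SIAD, which rounds the kink of the check loss over a width $\mu$ and lets $\mu$ tend to zero. They also compared it with runs at several fixed widths. Recent work proves convergence of the whole sequence of iterates for variable smoothing \cite{xu,tao}, and for ADMM without smoothing under a subtransversality condition \cite{lin}. These results do not say whether different runs reach the same point, or what the choice of $\mu$ does to the set of possible outputs.

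For least squares, uniqueness is understood: there is one sparse stationary point once the restricted curvature of the loss exceeds the concavity of the penalty \cite{zhang,loh}. For the check loss, less is known. If all nonzero coefficients are large, the oracle estimator is one of the local minimizers \cite{wwl}, and it can be reached from a good initial point \cite{fxz}. Error bounds for local solutions \cite{wanghe} and restricted strong convexity up to a tolerance \cite{barber} are also available. Tan, Wang and Zhou \cite{twz} showed that a sufficiently wide smoothing makes the loss locally strongly convex. To our knowledge, neither the number of local minimizers nor the width needed to remove them has been found.

This work answers both questions when a fixed fraction of the selected coefficients lies where the penalty is strictly concave. These are the coefficients comparable to the tuning parameter, which oracle theory excludes. The number of predictors may far exceed the sample size, while the number $s$ of selected variables grows at most like a small power of it. The contributions are as follows.
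\begin{itemize}
\item We find the expected numbers of sparse local minimizers and stationary points of the unsmoothed problem, up to a factor $1+o(1)$ (Theorem~\ref{th1}). Both are exponential in $s$, however weak the concavity is.
\item We identify a critical width $\mu_c$ in closed form. For $\mu=\vartheta\mu_c$ with $\vartheta>1$, the sparse stationary point is unique with high probability (Theorem~\ref{th2}).
\item We prove that the constant in $\mu_c$ is exact. For every $\vartheta<1$ the mean count is exponential. Moreover, with probability bounded below there are two local minimizers whose predictions differ by order $s/n$ (Theorem~\ref{th3}).
\end{itemize}

We count by the Kac--Rice method. Transitions in the mean number of critical points go back to Fyodorov \cite{fyodorov}; see \cite{bbm} for Gaussian fields and \cite{maillard,asgari} for smooth empirical risks. Replica calculations predict glassy behavior for SCAD-penalized least squares \cite{sakata} and for a piecewise linear loss on the sphere \cite{franz}. A large mean count can be caused by rare samples, so the probability bound in Theorem~\ref{th3} needs a separate argument. It starts from the observation of Li and Zhu \cite{lizhu} that the degrees of freedom of $l_1$-penalized quantile regression equal the mean number of interpolated observations, and from the fact that jumps of an estimator add to its degrees of freedom \cite{tib}. We show that uniqueness would force an identity of this type, and that the identity is false below $\mu_c$.

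Section~\ref{s2} sets out the model and tools. Section~\ref{s3} defines $\mu_c$ and reduces the problem to a local model. Section~\ref{s4} proves the three theorems, Section~\ref{s5} evaluates them in an example, and Section~\ref{s6} concludes.

\noindent\textit{\textbf{Mathematical Notations}}: Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean norm. A subscript $S$ restricts to the indices in $S$. The coefficient of $\zeta^K$ in a power series is extracted by $[\zeta^K]$, and $r_+=\max\{r,0\}$. We write $a\asymp b$ if $a/b$ lies between two positive constants. A function is called stationary at a point if its subdifferential $\partial$ there contains $\mathbf 0$.

\section{Preliminaries}\label{s2}

\subsection{Sparse Quantile Regression Framework}
The data are $(\x_i,y_i)\in\R^P\times\R$, $i\le n$. The check loss at level $\tau\in(0,1)$ is $\ell_0(r)=\frac12|r|+(\tau-\frac12)r$. The penalty is $P_{\lambda,\gamma}(\w)=\sum_j g(w_j)$, where $g$ is even, $g(0)=0$, and for $w>0$
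\[
g'(w)=(\lambda-w/\gamma)_+\quad\text{(MCP)},\qquad
g'(w)=\min\Big\{\lambda,\frac{(\gamma\lambda-w)_+}{\gamma-1}\Big\}\quad\text{(SCAD)}.
\]
The knots of $g$ are $0$ and $\gamma\lambda$, and also $\lambda$ for SCAD. Between knots, $g''$ equals $0$ or $-\rho$, where $\rho=1/\gamma$ for MCP and $\rho=1/(\gamma-1)$ for SCAD.

\subsection{Smoothing Approximation}
We use the smoothing of \cite{siad}. For $\mu>0$, let $\ell_\mu$ be obtained from $\ell_0$ by replacing $|r|$ with $r^2/(2\mu)+\mu/2$ on $[-\mu,\mu]$. Thus $\ell_\mu$ is the average of $\ell_0$ over shifts in $[-\mu,\mu]$. For $\mu\ge0$ the objective is the weakly convex function
\[
F_\mu(\w)=\frac1n\sum_{i=1}^n\ell_\mu(y_i-\x_i\T\w)+P_{\lambda,\gamma}(\w).
\]
Fix a sparsity budget $q\le P$. Let $\mathcal S$ be the set of stationary points of $F_\mu$ on $\R^P$ with at most $q$ nonzero entries, and let $\mathcal L\subset\mathcal S$ consist of the local minimizers. If $q=P$, no point is excluded. Let $N$ be the number of isolated points of $\mathcal S$, and $N_{\min}$ the number of those in $\mathcal L$. We shall see that $\mathcal S$ is finite with overwhelming probability.

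\subsection{Statistical Model}
The numbers $\tau$, $\gamma$, $\eta\in(0,\frac18]$ and the density $f$ below are fixed. The other parameters may depend on $n\to\infty$.

\smallskip\noindent\textbf{(A1)} The observations are i.i.d., with $y_i=\x_i\T\bbeta+\epsilon_i$ and $\x_i\sim\mathcal N(\mathbf 0,\bSig)$. The noise is independent of $\x_i$ and has a Lipschitz density $f$, with $\PP(\epsilon_i\le0)=\tau$ and $f_0=f(0)>0$.

\smallskip\noindent\textbf{(A2)} The population Hessian $\HH=f_0\bSig$ satisfies $\rho\I\preceq(1-\eta)\HH$ and $\HH\preceq\I/\eta$.

\smallskip
By (A2), the function $Q(\w)=\frac12(\w-\bbeta)\T\HH(\w-\bbeta)+P_{\lambda,\gamma}(\w)$ is strongly convex. Let $\w^\circ$ be its minimizer, with support $S$ of size $s\ge1$. Put $S_0=S\cup\operatorname{supp}\bbeta$.

\smallskip\noindent\textbf{(A3)} For $j\in S$, the distance from $|w_j^\circ|$ to the knots is at least $\eta\lambda$. For $j\notin S$, $|[\HH(\w^\circ-\bbeta)]_j|\le(1-\eta)\lambda$. The number $m$ of $j\in S$ with $g''(w_j^\circ)=-\rho$ is at least $\eta s$.

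\smallskip\noindent\textbf{(A4)} We have $n^{-1/2+\eta}\le\lambda\le n^{-1/4-\eta}$, $|S_0|\le q$ and $L:=q\log(nP)\le n^{c_0}$, where $c_0>0$ is small and depends only on $\eta$.

\smallskip
Positive constants $c,C$ depend only on the fixed quantities and may change from line to line. The exponent in $L^C$ is always an absolute constant. We put $\delta=n^{-\eta/2}$ and choose $c_0$ so that $L^C\delta\to0$ for the finitely many exponents that occur. A quantity, or an event, is \emph{negligible} if its size, or probability, is $O(e^{-cL^2})$. This property survives multiplication by $e^{CL}$, and in particular by powers of $n$.

For each set of $q$ coordinates, the knots of the loss and the penalty cut $\R^q$ into at most $e^{CL}$ relatively open polyhedra. The stationary points in each polyhedron form a convex set. Hence $N\le e^{CL}$ always, and negligible events contribute negligibly to $\E N$.

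\subsection{Probabilistic Tools}
\noindent\textbf{(T1)} Consider $k\le n$ observations of the linear model in (A1), with any noise density. Outside a negligible event, every subgradient of $\sum_i\ell_\mu(y_i-\x_i\T\w)$ at every $q$-sparse $\w$ is within $L^C\sqrt k$, in the maximum norm, of the gradient of its mean.

This is a consequence of the Vapnik--Chervonenkis bound \cite{vdv} and the bounded differences inequality. For a fixed support and a fixed $j$, they bound the centered sums of $x_{ij}1\{|x_{ij}|\le L\}1\{y_i-\x_i\T\w<r\}$ by $CL^2\sqrt k$, uniformly in $(\w,r)$, with probability $1-e^{-L^2}$. One then averages over $|r|\le\mu$ and takes a union bound. If $\mu=0$, almost surely at most $q$ residuals vanish at any such $\w$.

\smallskip\noindent\textbf{(T2)} Let $\Z\in\R^{K\times s}$ and $\z\in\R^s$ be standard Gaussian, with $K\ge1$, and let $\phi$ be continuous. Gordon's comparison theorem \cite{gordon} gives
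\[
\E\min_{\|\uu\|=1}\big(\|\Z\uu\|-\phi(\uu)\big)\ge\sqrt{K-1}-\E\max_{\|\uu\|=1}\big(\z\T\uu+\phi(\uu)\big).
\]
The minimum is $1$-Lipschitz in $\Z$. It therefore falls $r$ below its mean with probability at most $e^{-r^2/2}$.

\section{Critical Smoothing for Sparse-Penalized Quantile Regression}\label{s3}

Let $\mathbf D=\operatorname{diag}(-g''(w^\circ_j))_{j\in S}$, and define
\[
\A=\HH_{SS}^{-1/2}\mathbf D\HH_{SS}^{-1/2},\qquad \M=(\I-\A)^{-1}.
\]
Of the eigenvalues $a_1,\dots,a_s$ of $\A$, exactly $m$ are nonzero, and these lie in $[\rho\eta,1-\eta]$. The \emph{critical smoothing level} is
\begin{equation}\label{muc}
\mu_c=\frac{h_c}{2nf_0},\qquad h_c=\sum_{j=1}^s\frac{a_j}{(1-a_j)^2}\asymp s .
\end{equation}
From now on (A1)--(A4) hold and $\mu=\vartheta\mu_c$ for a fixed $\vartheta\ge0$. We put $h=2nf_0\mu=\vartheta h_c$. This is asymptotically the mean number of noise values in $[-\mu,\mu]$.

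The relevant length scale is $1/n$. For $\uu\in\R^s$, let $\w(\uu)$ vanish outside $S$, with
\[
\w(\uu)_S=\w^\circ_S+(nf_0)^{-1}\bSig_{SS}^{-1/2}\uu .
\]

\begin{lemma}[Localization Property]\label{loc}
Let $\cB=\{\uu:\|\uu\|<L^{C_1}\sqrt n\}$ for a large absolute constant $C_1\ge2$. Outside a negligible event, $\uu\mapsto\w(\uu)$ maps the stationary points of $F_\mu(\w(\cdot))$ in $\cB$ onto $\mathcal S$, and its local minimizers in $\cB$ onto $\mathcal L$.
\end{lemma}
\begin{proof}
Let $\Lambda(\w)=\E\ell_\mu(y-\x\T\w)$, and let $f_\mu$ be the average of $f$ over shifts in $[-\mu,\mu]$ (so that $f_\mu$ means $f$ when $\mu=0$). Gaussian integration by parts gives
\begin{equation}\label{stein}
\nabla\Lambda(\bbeta+\vv)=\bSig\vv\;\E f_\mu(\x\T\vv)=\HH\vv+O(\|\vv\|^2+\mu\|\vv\|).
\end{equation}
With the convexity of $\Lambda$, this implies $\vv\T\nabla\Lambda(\bbeta+\vv)\ge c\|\vv\|\min\{\|\vv\|,1\}$.

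Let $\w=\bbeta+\vv\in\mathcal S$ and $T=S_0\cup\operatorname{supp}\w$. By stationarity and (T1), $\|\nabla\Lambda(\w)\|_\infty\le2\lambda$. Hence $\|\vv\|\le C\sqrt q\lambda$. The optimality condition for $Q$ gives the same bound for $\|\w^\circ-\bbeta\|$. By \eqref{stein}, (T1) and (A4), the restriction of $Q$ to the coordinates $T$ has a subgradient of norm at most $L^Cn^{-1/2}$ at $\w$. Strong convexity yields $\|\w-\w^\circ\|\le L^Cn^{-1/2}=o(\lambda)$.

Now take any $q$-sparse point within $L^Cn^{-1/2}$ of $\w^\circ$. By (A3), \eqref{stein} and (T1), every subgradient $\dd$ of the empirical loss there satisfies
\begin{equation}\label{off}
|d_j|\le(1-\eta/2)\lambda\qquad(j\notin S).
\end{equation}
Since $|g'(w)|=(1-o(1))\lambda$ for $0\ne w=o(\lambda)$, the points of $\mathcal S$ vanish outside $S$. They therefore lie in $\w(\cB)$.

Conversely, by \eqref{off}, a point of $\w(\cB)$ that is stationary in the coordinates $S$ is stationary in $\R^P$. Near such a point, \eqref{off} and the convexity of the loss show that setting the coordinates outside $S$ to zero does not increase $F_\mu$. Hence local minimality transfers as well.
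\end{proof}

Most observations have residuals far from the kink. Together they act as a Gaussian linear term, which we now separate from the rest.

\begin{lemma}[Local Model]\label{model}
After a conditioning, and outside a negligible event, $n^2f_0F_\mu(\w(\uu))$ equals $U(\uu)-\bb\T\uu$ plus a constant on $\cB$, where
\[
U(\uu)=\sum_{i=1}^{n_1}\ell_{h/2}(t_i-\z_i\T\uu)-\tfrac12\uu\T\A\uu+\mathbf p\T\uu .
\]
Here $\mathbf p$ is deterministic and $\sqrt n\le n_1\le n$. The pairs $(\z_i,t_i)$ are i.i.d., with $\z_i\sim\mathcal N(\mathbf 0,\I)$. The tilt $\bb\sim\mathcal N(\mathbf 0,\sigma^2\I)$ is independent of them, with $\sigma^2\asymp n$. Moreover:

\noindent\textup{(M1)} The density $p(t|\z)$ of $t_i$ given $\z_i$ satisfies $n_1p\le1+C\delta$. If $\|\z\|\le L$ and $|t|\le n^{1/2+\eta}$, then also $n_1p\ge1-C\delta$.

\noindent\textup{(M2)} Outside a negligible event, $\max_i\|\z_i\|\le L$, and $\|\dd-(\I-\A)\uu\|\le C\delta\sqrt n$ for all $\uu\in\cB$ and $\dd\in\partial U(\uu)$.
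\end{lemma}
\begin{proof}
Let $\alpha=L^2\lambda$ and $\pi=\PP(|\epsilon_i|\le\alpha)\asymp\alpha$. Condition on the set $\{i:|\epsilon_i|\le\alpha\}$, relabeled $\{1,\dots,n_1\}$, and on the other noise values. Outside a negligible set of outcomes, $n_1=n\pi(1+O(L/\sqrt{n\pi}))$. Put
\[
\z_i=\bSig_{SS}^{-1/2}\x_{i,S},\qquad t_i=nf_0\big(\epsilon_i-\x_i\T(\w^\circ-\bbeta)\big),\qquad \bb=\sum_{i>n_1}\ell_0'(\epsilon_i)\z_i .
\]
Outside a negligible event, $\|\x_{i,S_0}\|\le L$ for all $i$. Then $|\x_i\T(\w(\uu)-\bbeta)|+\mu=o(\alpha)$ on $\cB$, so the terms with $i>n_1$ are affine there. By (A3), the penalty is quadratic on $\cB$. This gives the stated form, and the optimality of $\w^\circ$ gives $\mathbf p=-n\bSig_{SS}^{-1/2}[\HH(\w^\circ-\bbeta)]_S$.

The conditional noise density $\tilde f=f1_{[-\alpha,\alpha]}/\pi$ satisfies $n_1\tilde f=nf_0(1+O(\delta_1))$ on $[-\alpha,\alpha]$, where $\delta_1=\alpha+L/\sqrt{n\pi}\le\delta$. This proves (M1). The first equality in \eqref{stein}, applied with $\tilde f$, shows that $\E\nabla U(\uu)=(\I-\A)\uu+O(n\sqrt q\lambda\delta_1)$. By (T1), the deviation from the mean is at most $L^C\sqrt{n_1}$. Both errors are at most $L^C(n\lambda^2+\sqrt{n\lambda})\le\delta\sqrt n$, which proves (M2).
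\end{proof}

The properties of the local model persist, with other constants, if one pair is added or if $\sigma^2$ grows by at most one. Outside a negligible event, $\|\bb\|\le L\sqrt n$. By (M2), the minimizer $\hat\uu(\bb)$ of $U(\uu)-\bb\T\uu$ over the closure of $\cB$ then lies in $\cB$. It is unique for almost every $\bb$, because it is a subgradient of a convex function of $\bb$. In the local model, stationary points and local minimizers always mean those in $\cB$.

\section{Threshold Proof}\label{s4}

We sort stationary points by the number of residuals in the smoothed zone. Put
\[
E(\uu)=\{i:|t_i-\z_i\T\uu|\le h/2\},\qquad K(\uu)=|E(\uu)| .
\]
For a standard Gaussian matrix $\Z\in\R^{K\times s}$, let $\cP_K$ be the event $\Z\T\Z\succ h\A$, and define
\[
J_K=\det\begin{pmatrix}-\A&-\Z\T\\ \Z&h\I\end{pmatrix},\qquad
W_K=\frac{e^{-h}}{K!\det(\I-\A)},\qquad
\nu_K=W_K\E|J_K|,\qquad \nu_K^+=W_K\E[J_K1_{\cP_K}].
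\]
If $h>0$, then $J_K=h^K\det(\Z\T\Z/h-\A)$. If $h=0$, then $J_K=0$ for $K>s$, and for $K\le s$
\begin{equation}\label{J0}
J_K=\det(\Z\Z\T)\det(-\A|_{\ker\Z}),
\end{equation}
where $\A$ is restricted as a quadratic form. These quantities are governed by the functions
\[
\Gamma(\zeta)=e^{h(\zeta-1)}\prod_{j=1}^s\frac{\zeta-a_j}{1-a_j},\qquad
\kappa(R)=\frac{R\,\Gamma'(R)}{\Gamma(R)}=hR+\sum_{j=1}^s\frac R{R-a_j}\quad(R\ge1-\eta/2).
\]
We have $\kappa'(R)=h-\sum_ja_j/(R-a_j)^2$, and $\kappa\asymp\kappa''\asymp s$ for bounded $R$. In particular,
\begin{equation}\label{k1}
\kappa(1)=h+\tr\M,\qquad \kappa'(1)=h-h_c .
\end{equation}

\begin{lemma}[Determinant Property]\label{det}
We have $\sum_KW_K\E[J_K]\,\zeta^K=\Gamma(\zeta)$. For every $R>0$,
\begin{equation}\label{second}
W_K(\E J_K^2)^{1/2}\le(K+2)R^{-K}\max_{|\zeta|=R}|\Gamma(\zeta)| .
\end{equation}
If $R\ge1-\eta/2$ and $\kappa'(R)\ge0$, the maximum equals $\Gamma(R)$.
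\end{lemma}
\begin{proof}
By continuity and rotation invariance, we may take $h>0$ and $\A$ diagonal. Let $D_T$ be the Gram determinant of the columns of $\Z$ indexed by $T$. Expansion in principal minors gives
\[
J_K=\sum_{T\subset\{1,\dots,s\}}h^{K-|T|}D_T\prod_{j\notin T}(-a_j).
\]
If $|T|>K$, then $D_T=0$. Otherwise, by Gram--Schmidt, $D_T$ is a product of independent $\chi^2$ variables with $K,\dots,K-|T|+1$ degrees of freedom, and $\E D_T=K!/(K-|T|)!$. Hence $\E J_K/K!=[\zeta^K]\,e^{h\zeta}\prod_j(\zeta-a_j)$, which is the first claim.

For two sets $T,T'$ of size at most $K$, orthogonalize their $l$ common columns first. The remaining factors are independent, so
\[
\frac{\E D_TD_{T'}}{\E D_T\,\E D_{T'}}=\prod_{i=0}^{l-1}\frac{K-i+2}{K-i}=(K+1)(K+2)\int_0^1t^{K-l}(1-t)\,dt .
\]
Sum over $T$ and $T'$, and absorb the factor $t^K$ by multiplying both generating variables by $\sqrt t$. This gives
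\[
\frac{\E J_K^2}{K!^2}=(K+1)(K+2)\int_0^1(1-t)\,[\zeta_1^K\zeta_2^K]\Big\{e^{h\sqrt t(\zeta_1+\zeta_2)}\prod_j\big(\zeta_1\zeta_2-a_j\sqrt t(\zeta_1+\zeta_2)+a_j^2\big)\Big\}dt .
\]
Given $\zeta_{1,2}=Re^{\mathrm i(\phi\pm\psi)}$, put $\zeta_\pm=Re^{\mathrm i(\phi\pm\psi')}$ with $\cos\psi'=\sqrt t\cos\psi$. Then $\zeta_+\zeta_-=\zeta_1\zeta_2$ and $\zeta_++\zeta_-=\sqrt t(\zeta_1+\zeta_2)$. The expression in braces therefore equals $e^{2h}\det(\I-\A)^2\,\Gamma(\zeta_+)\Gamma(\zeta_-)$. Cauchy's estimate proves \eqref{second}. Finally,
\[
\log\frac{|\Gamma(Re^{\mathrm i\phi})|}{\Gamma(R)}=-hR(1-\cos\phi)+\frac12\sum_j\log\Big(1+\frac{2Ra_j(1-\cos\phi)}{(R-a_j)^2}\Big)\le-R(1-\cos\phi)\,\kappa'(R),
\]
which gives the last claim.
\end{proof}

Taking $R=2$ in \eqref{second} yields
\begin{equation}\label{crude}
\nu_K\le W_K(\E J_K^2)^{1/2}\le(K+2)2^{-K}e^{Cs}.
\end{equation}
The next lemma identifies $\nu_K$ and $\nu_K^+$ as mean counts. It treats the smoothed and unsmoothed losses together.

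\begin{lemma}[Counting Property]\label{count}
In the local model the following hold.

\noindent\textup{(a)} Almost surely there are finitely many stationary points. Outside a negligible event, $K(\uu)\le L^3$ on $\cB$.

\noindent\textup{(b)} Uniformly in $K\le L^3$, and up to negligible errors, the mean numbers of stationary points and of local minimizers with $K(\uu)=K$ are $(1+o(1))\nu_K$ and $(1+o(1))\nu_K^+$.

\noindent\textup{(c)} Consider a property determined by $\uu$ and the pairs outside $E(\uu)$. Suppose that, for each fixed $\uu\in\cB$ and each $E$ with $|E|\le L^3$, it has probability at most $\varpi$ given $E(\uu)=E$. Then some stationary point has it with probability at most $e^{Cs}\varpi$, plus a negligible term.
\end{lemma}
\begin{proof}
Fix $E$ with $|E|=K$, and let $\Z$ have the rows $\z_i\T$, $i\in E$. A point $\uu$ is stationary with $E(\uu)=E$ exactly when $|t_i-\z_i\T\uu|>h/2$ for $i\notin E$ and, for some $\bth\in[-\frac12,\frac12]^E$,
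\begin{equation}\label{map}
\bb=\mathbf p-\A\uu-\sum_{i\in E}(\tau-\tfrac12+\theta_i)\z_i-\sum_{i\notin E}\ell_0'(t_i-\z_i\T\uu)\z_i,\qquad \mathbf t_E=\Z\uu+h\bth .
\end{equation}
Condition on everything except $(\bb,\mathbf t_E)$, which has a density. The right-hand sides define a map of $(\uu,\bth)$ that is affine on finitely many polyhedra, with Jacobian determinant $J_K$ on each. Almost surely, then, there are finitely many solutions, and each has $J_K\ne0$ and $\bth$ in the open cube. In that case $\uu$ determines $\bth$.

Such a point is a local minimizer exactly when $\cP_K$ holds. Indeed, for $h>0$ its Hessian is the nonsingular matrix $\Z\T\Z/h-\A$. For $h=0$ and $K=s$, the origin is interior to the subdifferential. For $h=0$ and $K<s$, the objective is strictly concave along $\ker\Z$, by \eqref{J0}.

Take a $1/L$-net of $\cB$ with $e^{CL}$ points. At each of them, the number of $i$ with $|t_i-\z_i\T\uu|\le h/2+1$ is binomial with mean $O(s)$, by (M1). It exceeds $L^3$ with negligible probability. Together with $\max_i\|\z_i\|\le L$, this proves (a).

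Let $K\le L^3$. Let $\Omega_E$ be the event in (M2), with the terms indexed by $E$ deleted from $U$ and with a larger constant. It contains the event in (M2) and does not involve $(\bb,\mathbf t_E)$. Since the total count is at most $e^{CL}$, inserting $1_{\Omega_E}$ changes its mean negligibly. Let $\varphi$ be the density of $\bb$. By the change of variables \eqref{map}, the resulting mean is
\begin{equation}\label{KR}
\binom{n_1}K\E\int_{\cB}\int_{[-\frac12,\frac12]^E}1_{\Omega_E}|J_K|\,\varphi(\bb(\uu,\bth))\prod_{i\in E}p(\z_i\T\uu+h\theta_i|\z_i)\prod_{i\notin E}1\{|t_i-\z_i\T\uu|>h/2\}\,d\bth\,d\uu .
\end{equation}
On $\Omega_E$ we have $\|\bb(\uu,\bth)-(\I-\A)\uu\|\le C\delta\sqrt n$, so that $\varphi(\bb(\uu,\bth))=(1+O(L^C\delta))\varphi((\I-\A)\uu)$. By (M1), the binomial coefficient times the first product is $(1+o(1))/K!$.

After these replacements, $1_{\Omega_E}$ can be removed at negligible cost, by Cauchy--Schwarz and \eqref{crude}. The last product is independent of $\Z$ and has mean $(1-(1+O(\delta))h/n_1)^{n_1-K}=(1+o(1))e^{-h}$. Also, $\int_\cB\varphi((\I-\A)\uu)\,d\uu=(1+o(1))/\det(\I-\A)$. This gives $\nu_K$. Inserting $1_{\cP_K}$ in \eqref{KR} gives $\nu_K^+$. For (c), insert the indicator of the property instead, and sum over $K$ using \eqref{crude}.
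\end{proof}

Lemmas~\ref{loc}, \ref{model} and \ref{count}, with \eqref{crude}, show that $\mathcal S$ is finite outside a negligible event, and that
\begin{equation}\label{means}
\E N=(1+o(1))\sum_K\nu_K+o(1),\qquad \E N_{\min}=(1+o(1))\sum_K\nu_K^++o(1).
\end{equation}
We next show that saddle points contribute little wherever $\kappa$ is increasing.

\begin{lemma}\label{saddle}
Fix $\varepsilon\in(0,\eta/2]$. Suppose that $1\le R\le1/\varepsilon$ and $\kappa'\ge\varepsilon s$ on $[R-\varepsilon,R]$. Then, with constants that also depend on $\varepsilon$,
\[
\sum_K(K+1)\frac{R^K}{\Gamma(R)}W_K\E\big[|J_K|1_{\cP_K^c}\big]\le Ce^{-cs}.
\]
\end{lemma}
\begin{proof}
Put $r=R-\varepsilon$. For a unit vector $\uu$, Cauchy--Schwarz and $\uu\T(r\I-\A)\uu+\uu\T\A\uu=r$ give
\[
\z\T\uu+\sqrt{h\,\uu\T\A\uu}\le\sqrt{r\big(\z\T(r\I-\A)^{-1}\z+h\big)} .
\]
The right-hand side has mean at most $\sqrt{\kappa(r)}$. By (T2), for $K\ge1$,
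\begin{equation}\label{edge}
\PP(\cP_K^c)\le\exp\Big(-\tfrac12\big(\sqrt{K-1}-\sqrt{\kappa(r)}\big)_+^2\Big).
\end{equation}
Let $\bar K$ be the average of $\kappa(t)$ on $[r,R]$ with respect to $dt/t$. Then $\Gamma(r)/\Gamma(R)=(r/R)^{\bar K}$ and $\bar K\ge\kappa(r)+cs$. Split the sum at $K_1=(\bar K+\kappa(r))/2\asymp s$.

For $K\le K_1$, \eqref{second} with radius $r$ bounds the $K$-th term by $(K+2)^2(r/R)^{\bar K-K}\le Cs^2e^{-cs}$. For $K>K_1$, Cauchy--Schwarz and \eqref{second} with radius $R$ bound it by $(K+2)^2\PP(\cP_K^c)^{1/2}$. By \eqref{edge}, this is at most $Ce^{-cK}$. Summation completes the proof.
\end{proof}

These lemmas suffice for the mean counts. To bound the probability of non-uniqueness from below, we also need to know how the minimizer reacts to one more observation. The first step is a distance bound without logarithmic losses.

\begin{lemma}[Proximity Property]\label{prox}
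Let $r\ge Cs$. Outside an event of probability $e^{-cr}$ and a negligible event, every stationary point $\uu$ and every $\uu'\in\cB$ satisfy
\[
\|\uu-\uu'\|\le\max\big\{r,\ (2/\eta)\operatorname{dist}(\bb,\partial U(\uu'))\big\}.
\]
\end{lemma}
\begin{proof}
Write $\ell=\ell_{h/2}$ and $\psi(t,k)=\ell(t-k)-\ell(t)+k\ell'(t)$. Then $0\le\psi\le|k|$ and $\int\psi(t,k)\,dt=k^2/2$. The set of $t$ with $|t|>h/2$ and $\psi(t,k)\neq0$ has length $|k|$. Define the nonnegative convex function
\[
B_\uu(\vv)=\sum_{i\notin E(\uu)}\psi(t_i-\z_i\T\uu,\ \z_i\T\vv).
\]
Call $\uu$ \emph{regular at scale $r$} if $|B_\uu(\vv)-\|\vv\|^2/2|\le\eta^2r^2/64$ for all $\|\vv\|\le r$.

Let $r\le2\operatorname{diam}\cB$. Fix $\uu$ and $\|\vv\|\le4r$, and condition on $E(\uu)=E$ with $|E|\le L^3$. The terms of $B_\uu(\vv)$ are then i.i.d. By (M1), $\E B_\uu(\vv)=\|\vv\|^2/2+o(r^2)+O(hr)$. For $|\theta|\le1/r$, (M1) also gives
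\[
\log\E e^{\theta(B_\uu(\vv)-\E B_\uu(\vv))}\le C\theta^2\,\E\big[|\z\T\vv|^3e^{|\theta\z\T\vv|}\big]\le C\theta^2r^3 .
\]
Fix a small $\varepsilon>0$. If $r/s$ is large enough, then $|B_\uu(\vv)-\|\vv\|^2/2|\le\varepsilon r^2$ on an $\varepsilon r$-net of the ball of radius $4r$, except with probability $e^{Cs-cr}$. The convex hull of the net contains the ball of radius $2r$, so $0\le B_\uu\le9r^2$ there. Hence $B_\uu$ is $18r$-Lipschitz on the ball of radius $3r/2$. For small $\varepsilon$, it follows that $\uu$ is regular at scale $r$. By Lemma~\ref{count}(c), with the stated probability all stationary points are regular at all the scales $r,2r,4r,\dots$ up to $2\operatorname{diam}\cB$.

Let $\uu$ be stationary, and suppose that $\vv=\uu'-\uu$ has norm at least $r$. For $\dd\in\partial U(\uu')$, convexity of the individual loss terms gives
\[
(\dd-\bb)\T\vv\ge\frac{B_\uu(\vv)-B_\uu((1-\eta/2)\vv)}{\eta/2}-\vv\T\A\vv .
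\]
By regularity at a scale between $\|\vv\|$ and $2\|\vv\|$, the fraction is at least $(1-\eta/2)\|\vv\|^2$. Since $\A\preceq(1-\eta)\I$, we obtain $\|\dd-\bb\|\ge\eta\|\vv\|/2$.
\end{proof}

\begin{lemma}[Response Property]\label{resp}
Let $\z\sim\mathcal N(\mathbf 0,\I)$ be independent of the local model. Put $\bb^+=\bb+\tau\z$, $\bb^-=\bb-(1-\tau)\z$ and
\[
\xi=\z\T\big(\hat\uu(\bb^+)-\hat\uu(\bb^-)\big).
\]
Then $\xi\ge0$, $\E\xi=\tr\M+o(1)$ and $\E\xi^2\le Cs^2$.
\end{lemma}
\begin{proof}
The map $\hat\uu$ is monotone and $\bb^+-\bb^-=\z$, so $\xi\ge0$.

Fix $U$ in the event (M2). Extend it from $\cB$ to $\R^s$ so that $U(\uu)-\frac12\uu\T(\I-\A)\uu$ remains $C\delta\sqrt n$-Lipschitz, and let $\hat\uu$ denote the minimizer over $\R^s$. This leaves $\hat\uu(\bb)$ unchanged for $\|\bb\|\le2L\sqrt n$, so it affects the moments negligibly. The field $\ee(\bb)=\hat\uu(\bb)-\M\bb$ is the gradient of a Lipschitz function, and $\|\ee\|\le C\delta\sqrt n$ everywhere. For a field $\V$, write $\Delta\V(\bb)=\V(\bb^+)-\V(\bb^-)$. Then
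\[
\xi=\z\T\M\z+\z\T\Delta\ee .
\]
Since $\|\E[\z|\bb^\pm]\|\le\|\bb^\pm\|/\sigma^2$, we have $|\E\z\T\ee(\bb^\pm)|\le C\delta\sqrt s$. This gives the mean.

Apply Lemma~\ref{prox} with the tilt $\bb^+$, $\uu=\hat\uu(\bb^+)$ and $\uu'=\hat\uu(\bb^-)$. As $\operatorname{dist}(\bb^+,\partial U(\uu'))\le\|\z\|$, integrating the tail bound gives $\E\|\Delta\ee\|^2\le Cs^2$, where the mean includes $U$. It remains to prove, for fixed $U$, that
\begin{equation}\label{helm}
\E(\z\T\Delta\ee)^2\le C\,\E\|\Delta\ee\|^2+C\delta^2s^3 .
\end{equation}
Cauchy--Schwarz would lose a factor $s$ here, so we use the fact that $\ee$ is a gradient.

Let $\chi=\varphi^{1/2}$, so that $\|\nabla\chi\|_{L^2}=\sqrt s/(2\sigma)$, and put $\V=\chi\ee$. Then $\|\chi\Delta\ee-\Delta\V\|_{L^2}\le C\delta\sqrt s\|\z\|$. Split $\V=\V^\parallel+\V^\perp$, where the Fourier transforms at frequency $\bom$ are parallel and orthogonal to $\bom$. As distributions, $\partial_iV_j-\partial_jV_i=e_j\partial_i\chi-e_i\partial_j\chi$. Plancherel's theorem gives
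\[
\|\nabla\V^\perp\|_{L^2}^2=\sum_{i<j}\|\partial_iV_j-\partial_jV_i\|_{L^2}^2\le C\delta^2s .
\]
Therefore
\begin{equation}\label{close}
\|\chi\Delta\ee-\Delta\V^\parallel\|_{L^2}\le C\delta\sqrt s\,\|\z\| .
\end{equation}
For $\|\bom\|^2=2k>0$, we have
\[
\E\Big[\frac{(\z\T\bom)^2}{\|\bom\|^2}\,|e^{\mathrm i\z\T\bom}-1|^2\Big]=2(1-e^{-k})+4ke^{-k}\le6(1-e^{-k})=3\,\E|e^{\mathrm i\z\T\bom}-1|^2 .
\]
By Plancherel's theorem again, $\E\|\z\T\Delta\V^\parallel\|_{L^2}^2\le3\,\E\|\Delta\V^\parallel\|_{L^2}^2$. Using \eqref{close} on both sides proves \eqref{helm}.
\end{proof}

The three main results now follow. We begin with the unsmoothed problem.

\begin{theorem}[Exact Count]\label{th1}
Assume \textup{(A1)--(A4)} and let $\mu=0$. Then
\[
\E N_{\min}=(1+o(1))\frac{\det\HH_{SS}}{\det(\HH_{SS}-\mathbf D)}=(1+o(1))\prod_{j=1}^s\frac1{1-a_j},\qquad
\E N=(1+o(1))\prod_{j=1}^s\frac{1+a_j}{1-a_j}.
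\]
\end{theorem}
\begin{proof}
By \eqref{J0}, $(-1)^{s-K}J_K\ge0$. Lemma~\ref{det} thus gives
\[
\sum_K\nu_K\zeta^K=(-1)^s\Gamma(-\zeta)=\prod_j\frac{\zeta+a_j}{1-a_j}.
\]
Moreover, $\nu_s^+=\nu_s$, and $\nu_K^+=0$ for $K\ne s$. Both claims follow from \eqref{means}.
\end{proof}

The sample size does not appear in these formulas. More data bring the local minimizers closer together, but do not reduce their mean number. Smoothing does reduce it.

\begin{theorem}[Uniqueness Above the Critical Level]\label{th2}
Assume \textup{(A1)--(A4)} and let $\mu=\vartheta\mu_c$ with $\vartheta>1$. With probability at least $1-Ce^{-cs}-o(1)$, the function $F_\mu$ has exactly one stationary point with at most $q$ nonzero entries, and this point is a local minimizer.
\end{theorem}
\begin{proof}
By \eqref{k1}, $\kappa'(1)\ge cs$. Since $\kappa''\le Cs$ near $1$, Lemma~\ref{saddle} applies with $R=1$ and a small $\varepsilon$. Hence
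\[
\sum_K\nu_K\le\sum_KW_K\E J_K+2\sum_KW_K\E\big[|J_K|1_{\cP_K^c}\big]\le\Gamma(1)+Ce^{-cs}=1+Ce^{-cs}.
\]
By \eqref{means}, $\E N\le1+Ce^{-cs}+o(1)$. Outside a negligible event, $\mathcal S$ is finite and contains the local minimizer $\w(\hat\uu(\bb))$. Markov's inequality for $(N-1)_+$ finishes the proof.
\end{proof}

The last theorem shows that no smaller multiple of $\mu_c$ suffices.

\begin{theorem}[Multiplicity Below the Critical Level]\label{th3}
Assume \textup{(A1)--(A4)} and let $\mu=\vartheta\mu_c$ with $0\le\vartheta<1$. If $\vartheta>0$, assume also that $s\to\infty$. Then, for large $n$:

\noindent\textup{(i)} $\E N_{\min}\ge e^{cs}$.

\noindent\textup{(ii)} If $\x\sim\mathcal N(\mathbf 0,\bSig)$ is independent of the data, then
\[
\PP\big(\x\T(\w-\w')\ge cs/n\ \text{ for some }\w,\w'\in\mathcal L\big)\ge c .
\]
In particular, $\PP(N_{\min}\ge2)$ stays bounded away from zero.

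\noindent\textup{(iii)} The diameter of $\mathcal S$ is at most $Cs/n$, with probability at least $1-e^{-cs}-o(1)$.
\end{theorem}
\begin{proof}
Part (iii) follows from Lemma~\ref{prox}, with $\uu'$ stationary.

\emph{Step 1: the mean count.} For $\vartheta=0$, part (i) follows from Theorem~\ref{th1}. Let $\vartheta>0$. By \eqref{k1}, $\kappa'\le-cs$ on some fixed interval $[1,R_0]$ with $R_0>1$. The convex function $\kappa$ therefore attains its minimum at a point $R_*\in[R_0,C]$.

Take $R=R_*+\varepsilon'$ for a small fixed $\varepsilon'>0$, and put $\tilde\nu_K=R^K\nu_K^+/\Gamma(R)\ge0$. Since $\kappa''\asymp s$, Lemma~\ref{saddle} applies at $R$. With Lemma~\ref{det}, it gives
\[
\sum_K\tilde\nu_K=1+O(e^{-cs}),\qquad \sum_KK\tilde\nu_K=\kappa(R)+O(e^{-cs}).
\]
By Jensen's inequality,
\[
\sum_K\nu_K^+=\Gamma(R)\sum_K\tilde\nu_KR^{-K}\ge(1-o(1))\Gamma(R)R^{-\kappa(R)}=(1-o(1))\exp\int_1^R\big(\kappa(t)-\kappa(R)\big)\frac{dt}t .
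\]
If $\kappa(R)$ is replaced by $\kappa(R_*)$, the integrand is nonnegative and the interval $[1,R_0]$ contributes at least $cs$, with $c$ independent of $\varepsilon'$. The replacement changes the integral by at most $C\varepsilon'^2s$. Choosing $\varepsilon'$ small proves (i).

\emph{Step 2: few residuals lie in the smoothed zone.} Add an independent pair $(\z,t)$ to the local model. Let $\tilde\uu$ minimize the enlarged objective
\[
U(\uu)+\ell_{h/2}(t-\z\T\uu)-\bb\T\uu
\]
over the closure of $\cB$. Let $\tilde K$ be the number of its $n_1+1$ residuals in $[-h/2,h/2]$. We claim that, for some constant $c_1>0$,
\begin{equation}\label{upper}
\E\tilde K\le h+\tr\M-c_1s .
\end{equation}
If $h=0$, then $\tilde K\le s$ almost surely, and $\tr\M-s=\sum_ja_j/(1-a_j)\ge cs$.

If $h>0$, write $\Gamma(R_*)=R_*^{\bar K}$, where $\bar K$ is the average of $\kappa(r)$ on $[1,R_*]$ with respect to $dr/r$. Since $\kappa$ decreases there, $\bar K$ is at most the corresponding average on $[1,R_0]$. Thus $\bar K\le\kappa(1)-3c_1s$ for some $c_1>0$. As $\kappa'(R_*)=0$, Lemma~\ref{det} gives
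\[
\nu_K\le(K+2)R_*^{\bar K-K}.
\]
By Lemma~\ref{count} for the enlarged model, the values $K>\bar K+c_1s$ contribute $o(1)$ to $\E\tilde K$. With \eqref{k1}, this proves \eqref{upper}.

\emph{Step 3: uniqueness would put more residuals there.} Let $O(\bb,\z)$ be the largest value of $\z\T(\uu-\uu')$ over pairs of local minimizers of $U(\uu)-\bb\T\uu$, or zero if there are none. Put $O^\pm=O(\bb^\pm,\z)$. Fix $U$ in the event (M2), with $\|\bb\|\le L\sqrt n$ and $\|\z\|\le L$, and let $t$ vary. Then $\tilde\uu\in\cB$ for every $t$.

Suppose that $t-\z\T\tilde\uu>h/2$. The new loss term is then affine near $\tilde\uu$, so $\tilde\uu$ is a local minimizer for the tilt $\bb^+$. Hence
\[
t>\z\T\hat\uu(\bb^+)+h/2-O^+ .
\]
In the same way, $t-\z\T\tilde\uu<-h/2$ implies
\[
t<\z\T\hat\uu(\bb^-)-h/2+O^- .
\]
The two right-hand sides do not depend on $t$. So the new residual lies in $[-h/2,h/2]$ for all $t$ in an interval of length $(h+\xi-O^+-O^-)_+$, on which the lower bound in (M1) holds. The $n_1+1$ pairs are exchangeable, and therefore
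\begin{equation}\label{lower}
\E\tilde K\ge(1-C\delta)\,\E(h+\xi-O^+-O^-)_+-o(1).
\end{equation}

\emph{Step 4: comparison.} By Lemma~\ref{resp}, $\E(h+\xi)=h+\tr\M+o(1)$. Together with \eqref{upper} and \eqref{lower}, this gives
\[
c_1s-o(1)\le\E\min\{h+\xi,\ O^++O^-\}\le\frac{c_1s}2+\big(\E(h+\xi)^2\big)^{1/2}\,\PP\Big(O^++O^->\frac{c_1s}2\Big)^{1/2}.
\]
Since $\E(h+\xi)^2\le Cs^2$, one of the events $O^\pm>c_1s/4$ has probability at least $c$. The laws of $(\bb^\pm,\z)$ and $(\bb,\z)$ are within total variation distance $\E\|\z\|/\sigma=o(1)$, and these vectors are independent of $U$. Hence $\PP(O(\bb,\z)>c_1s/4)\ge c$.

Finally, take $\z=\bSig_{SS}^{-1/2}\x_S$. Then $\x\T(\w(\uu)-\w(\uu'))=\z\T(\uu-\uu')/(nf_0)$, and (ii) follows from Lemmas~\ref{loc} and~\ref{model}.
\end{proof}

\begin{remark}
Smoothing at this level has no first-order statistical cost. The vector $\bb$ does not depend on $\mu$. By \textup{(M2)}, for any fixed $\vartheta$ and outside a negligible event, all points of $\mathcal S$ are within $o(n^{-1/2})$ of $\w(\M\bb)$. The unique solution for $\vartheta>1$ is thus within $o(n^{-1/2})$ of every sparse stationary point of the unsmoothed problem.
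\end{remark}

\section{Worked Example}\label{s5}

Consider MCP with $\bSig=\I$ and $f_0\gamma>1$. Suppose that the ratios $|\beta_j|/\lambda$ stay away from $1/f_0$ and $\gamma$. Coordinate $j$ is selected when $|\beta_j|>\lambda/f_0$. It is one of the $m$ concave coordinates when also $|\beta_j|<\gamma\lambda$. All nonzero $a_j$ equal $1/(f_0\gamma)$, so Theorem~\ref{th1} and \eqref{muc} give
\[
\E N_{\min}\sim\Big(\frac{f_0\gamma}{f_0\gamma-1}\Big)^m\quad\text{at }\mu=0,\qquad\qquad \mu_c=\frac{\gamma}{2(f_0\gamma-1)^2}\,\frac mn .
\]
The table evaluates the formulas for median regression with standard normal noise.

\begin{center}
\begin{tabular}{c|c|c|c}
$\gamma$ & $(\E N_{\min})^{1/m}$ at $\mu=0$ & $(\E N)^{1/m}$ at $\mu=0$ & $h_c/m$\\ \hline
$3$ & $6.08$ & $11.16$ & $30.9$\\
$5$ & $2.01$ & $3.01$ & $2.02$\\
$10$ & $1.33$ & $1.67$ & $0.45$
\end{tabular}
\end{center}

For $\gamma=5$, each concave coordinate roughly doubles the mean number of local minimizers. Uniqueness returns once the smoothed zone holds about two noise values per such coordinate. The SIAD schedule of \cite{siad} has the form $\mu^{(k)}=\mu^{(1)}/\sqrt k$. It crosses the critical level at iteration $k=(\mu^{(1)}/\mu_c)^2$, which is of order $(n/m)^2$ for fixed $\mu^{(1)}$.

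\section{Conclusions}\label{s6}

For quantile regression with MCP or SCAD, dominance of the population curvature over the concavity of the penalty does not give a unique sparse solution. The mean number of local minimizers is a ratio of two determinants, and the width \eqref{muc} is the exact amount of smoothing that restores uniqueness with high probability.

The results have two main limits. They assume a Gaussian design and a sparsity that grows like a small power of $n$. Also, below $\mu_c$ the exponential count is proved in expectation only, and non-uniqueness is proved with probability bounded away from zero. Whether the count is exponential with probability tending to one remains open.

\end{document}
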